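# Zeroth-Order Negative Curvature Finding for Finite Sums: The Optimal Cost of Escaping Saddle Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many function values are needed to find an $(\epsilon,\sqrt\epsilon)$-approximate second-order stationary point of an average of $n$ nonconvex functions on $\mathbb R^d$ with Lipschitz gradients and Hessians. Apart from a start-up cost, the answer is
$$\min\left\{\frac{n^{1/2}d}{\epsilon^{2}},\ \frac{n^{3/4}d}{\epsilon^{7/4}},\ \frac{n^{3/4}d^{3/2}}{\epsilon^{3/2}},\ \frac{n^{5/6}d^{4/3}}{\epsilon^{3/2}}\right\}.$$
The last two rates come from a new algorithm that searches for negative curvature relative to stored component Hessians. The matching lower bound holds for all randomized algorithms, in every dimension above a polylogarithm, and even for first-order stationarity. Dividing by $d$ gives the optimal number of component gradients. We also determine the query complexity of negative curvature finding itself.

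## 1 Introduction

Many learning problems require minimizing a nonconvex loss that can be evaluated but not differentiated. We study the finite-sum problem
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where a query returns one value $f_i(x)$. A first-order stationary point (FOSP) may be a saddle, so the usual target is a second-order stationary point (SOSP).

A standard route to an SOSP is negative curvature finding (NCF). Neon2 [2] performs NCF with gradients, and SPIDER [3] and FastCubic [4] combine curvature information with variance reduction. Zhang, Xiong and Gu [1] gave zeroth-order (ZO) versions of Neon2. They find curvature $-\delta$ with $\tilde O(d/\delta^2)$ sampled values or $\tilde O(nd/\sqrt\delta)$ full-batch values. In their methods, each first-order step costs $O(d)$ queries.

A second line of work computes a whole Hessian and reuses it [6, 7]. Chayti, Doikov and Jaggi [8] combined this idea with variance reduction. For a single function, Adil et al. [9] combined it with acceleration to find FOSPs with $\tilde O(d+d^{1/3}\epsilon^{-3/2})$ gradients. Table 1 lists the resulting bounds.

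**Table 1.** Component values needed for an $(\epsilon,\sqrt\epsilon)$-SOSP, omitting logarithms and start-up costs. † marks derivative methods converted by finite differences. ‡ marks a bound for FOSPs.

| Algorithm | Main techniques | Function queries |
|---|---|---|
| ZO-GD-NCF [1] | NCF | $nd\epsilon^{-2}$ |
| ZO-SPIDER-NCF [1], bounded noise | NCF, variance reduction | $d\epsilon^{-3}$ |
| SPIDER [3]† | NCF, variance reduction | $n^{1/2}d\epsilon^{-2}+d\epsilon^{-5/2}$ |
| FastCubic [4]† | Acceleration | $nd\epsilon^{-3/2}+n^{3/4}d\epsilon^{-7/4}$ |
| Chayti et al. [8]† | Hessian reuse, variance reduction | $\min\{n^{5/6}d^{11/6},nd^{3/2}\}\epsilon^{-3/2}$ |
| Adil et al. [9]†‡ | Hessian reuse, acceleration | $nd^{4/3}\epsilon^{-3/2}$ |
| **Theorem 2**, Option I | NCF, variance reduction | $\min\{n^{1/2}d\epsilon^{-2},n^{3/4}d\epsilon^{-7/4}\}$ |
| **Theorem 2**, Option II | NCF with stored Hessians | $\min\{n^{3/4}d^{3/2},n^{5/6}d^{4/3}\}\epsilon^{-3/2}$ |
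| **Theorem 3** | Lower bound | Minimum of the two options |

Known lower bounds address parts of this picture. For one function, dimension-free derivative complexity is treated in [10, 11, 12], and gradient–Hessian tradeoffs in logarithmic dimension in [13]. For finite sums with derivative oracles, [14] gives higher-order lower bounds, and [15] gives near-optimal bounds at low accuracy. For exact values, [16] treats convex problems, including quadratics, and [17] treats nonconvex functions without a Hessian Lipschitz assumption. To our knowledge, the following question has remained open:

*How many function values are needed to escape the saddle points of (1), jointly in $n$, $d$ and $\epsilon$?*

**Contributions.**

- We show that ZO NCF costs $\tilde\Theta(d\min\{\delta^{-2},n^{3/4}\delta^{-1/2},nd\})$ queries. In high dimension, the two routines of [1] are therefore optimal at the extremes $n=1$ and $n\ge\delta^{-2}$, and suboptimal in between.
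- We give an SOSP algorithm with the new rates $n^{3/4}d^{3/2}\epsilon^{-3/2}$ and $n^{5/6}d^{4/3}\epsilon^{-3/2}$.
- Our main result is a matching lower bound in all four regimes, for both value and gradient oracles.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $A_+$ for the positive part of a symmetric matrix. Symmetric matrices carry the Frobenius inner product, which defines a *standard Gaussian* symmetric matrix. The letters $c,C$ denote positive universal constants. The notation $\tilde O$ hides polylogarithmic factors in all parameters.

**Definition 1.** A point $x$ is an *$\epsilon$-FOSP* if $\|\nabla f(x)\|\le\epsilon$. It is an *$(\epsilon,\delta)$-SOSP* if also $\nabla^2f(x)\succeq-\delta I$.

**Definition 2.** An algorithm solves *NCF* at $(x,\delta)$ if it returns a unit vector $v$ with $v^\top\nabla^2f(x)v\le-\delta/2$, or correctly declares that $\nabla^2f(x)\succeq-\delta I$.

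**Assumption 1.** Each $f_i$ has an $\ell$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, and $f(x_0)-\inf f\le\Delta_f$.

This is the offline assumption of [1]. For NCF we omit the condition on $\Delta_f$. Algorithms may be randomized and adaptive. They receive exact real answers, and only queries are counted. Put
$$\kappa=\frac{\ell}{\sqrt{\rho\epsilon}},\qquad K=\frac{\sqrt\rho\,\Delta_f}{\epsilon^{3/2}},\qquad L=\log(2nd\kappa K),$$
and assume $\kappa,K\ge1$. Measuring lengths in units of $\sqrt{\epsilon/\rho}$ and values in units of $\sqrt{\epsilon^3/\rho}$ gives *normalized units*, in which $\rho=\epsilon=1$, $\ell=\kappa$ and $\Delta_f=K$.

### 2.1 ZO Gradient and Hessian-Vector Product Estimators

Let $\hat\nabla f_i(x)=\sum_j\frac{f_i(x+\mu e_j)-f_i(x-\mu e_j)}{2\mu}e_j$.

**Lemma 1** ([1]). *We have $\|\hat\nabla f_i(x)-\nabla f_i(x)\|\le\rho\sqrt d\mu^2/6$ and*
$$\|\hat\nabla f_i(x+v)-\hat\nabla f_i(x)-\nabla^2f_i(x)v\|\le\rho\big(\|v\|^2/2+\sqrt d\mu^2/3\big).$$

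Thus $O(d)$ values give a component gradient, or a component Hessian times a unit vector, to any prescribed accuracy. A component Hessian costs $O(d^2)$ values. With a gradient oracle, each cost is divided by $d$.

## 3 Zeroth-Order Negative Curvature Finding

### 3.1 Negative Curvature Finding with Stored Hessians

Work in normalized units and set $\theta=10^{-3}$. Suppose we know symmetric matrices $A_i$, with average $A$, such that
$$\|\nabla^2f_i(x)-A_i\|\le\beta/2\quad\text{for all }i,\qquad\beta\ge1.\tag{2}$$
Algorithm 1 uses these matrices both to reduce variance and to precondition. Its cost then depends polynomially on $\beta$ instead of $\ell$.

> **Algorithm 1: ZO-NCF-Residual** $(x,g,(A_i),\beta)$
>
> 1. Sample a multiset $\mathcal S$ of $\tilde O(\beta^2)$ indices, or take $\mathcal S=[n]$ if that is smaller. Define implicitly
> $$\hat H=A+\frac1{|\mathcal S|}\sum_{i\in\mathcal S}\big(\nabla^2f_i(x)-A_i+\varsigma\xi_i\big).$$
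> Here $\varsigma>0$ is small, and each summand has its own standard Gaussian $\xi_i$.
> 2. If $\lambda_{\min}(A)\le-2\beta$, let $u$ be a corresponding eigenvector and go to Line 6.
> 3. Set $D=(I+A_+/\beta)^{-1/2}$ and $B_\lambda=D(\hat H+\lambda I)D$.
> 4. Find a unit $v$ with $v^\top B_{1/4}v\le\lambda_{\min}(B_{1/4})+\frac1{16}$. If $v^\top B_{1/4}v\le0$, set $u=Dv$ and go to Line 6.
> 5. Using $B_{3/4}$, find $h$ with $\|(\hat H+\frac34I)h+g\|\le\theta$. If $\|h\|\le\frac14$, return $(h,\textsf{stop})$. Otherwise return $(h/(4\|h\|),\textsf{move})$.
> 6. Return $(h,\textsf{move})$, where $h=\pm u/(4\|u\|)$ and $\langle g,h\rangle\le0$.

Lines 4 and 5 use the solvers of [4, 5]. The Gaussian perturbation lets us run them on estimated products (Lemma 4).

**Lemma 2.** *Assume (2) and $\|g-\nabla f(x)\|\le\theta$. Algorithm 1 uses $\tilde O(d\min\{\beta^2,n^{3/4}\sqrt\beta\})$ values. With probability at least $1-p$, the output $\textsf{stop}$ implies that $x+h$ is a $(1,1)$-SOSP, and the output $\textsf{move}$ implies $f(x+h)\le f(x)-1/250$.*

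### 3.2 Optimal Query Complexity

**Theorem 1.** *Let $\ell/\delta\ge C$ and $d\ge C\log^2(2nd)$. The number of values necessary and sufficient to solve NCF with probability $2/3$ is*
$$\tilde\Theta\left(d\min\left\{\frac{\ell^2}{\delta^2},\ n^{3/4}\sqrt{\frac\ell\delta},\ nd\right\}\right).$$
*The lower bound holds for quadratic components.*

## 4 Applications to Finding Local Minima

### 4.1 Applying ZO-NCF-Residual to ZO-SPIDER

We feed Algorithm 1 a SPIDER gradient estimate [3], corrected by the same stored matrices.

> **Algorithm 2: ZO-SPIDER-Residual**
>
> **Option I:** $\beta=2\kappa$ and $A_i=0$. **Option II:** $\beta=\max\{n^{1/4}d^{1/2},n^{1/6}d^{2/3}\}$.
>
> Set $q=\lceil\sqrt n/\beta\rceil$. For $t=0,\dots,\lceil250K\rceil$:
>
> 1. In Option II, if $\lfloor\beta\rfloor$ divides $t$, recompute all $A_i$ so that $\|A_i-\nabla^2f_i(x_t)\|\le\frac14$.
> 2. If $q$ divides $t$, set $g_t=\frac1n\sum_i\hat\nabla f_i(x_t)$. Otherwise sample a multiset $\mathcal B$ of $\tilde O(q\beta^2)$ indices and set
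> $$g_t=g_{t-1}+Ah_{t-1}+\frac1{|\mathcal B|}\sum_{i\in\mathcal B}\big(\hat\nabla f_i(x_t)-\hat\nabla f_i(x_{t-1})-A_ih_{t-1}\big).$$
> 3. Obtain $h_t$ from Algorithm 1 and set $x_{t+1}=x_t+h_t$. On $\textsf{stop}$, return $x_{t+1}$.

Define
$$Q_1=\min\left\{\frac{n^{1/2}d\,\ell\Delta_f}{\epsilon^2},\ \frac{n^{3/4}d\,\ell^{1/2}\rho^{1/4}\Delta_f}{\epsilon^{7/4}}\right\},$$
$$Q_2=nd^2+\min\{n^{3/4}d^{3/2},\,n^{5/6}d^{4/3}\}\frac{\sqrt\rho\,\Delta_f}{\epsilon^{3/2}}.$$

**Theorem 2.** *Under Assumption 1, Algorithm 2 returns an $(\epsilon,\sqrt{\rho\epsilon})$-SOSP with probability at least $1-p$. Option I uses $\tilde O(nd+Q_1)$ values, and Option II uses $\tilde O(Q_2)$ values. With a gradient oracle, both bounds are divided by $d$.*

### 4.2 A Matching Lower Bound

**Theorem 3.** *Suppose $\min\{d,\ K,\ \ell\Delta_f/(\sqrt n\epsilon^2)\}\ge CL^3$. Any algorithm that returns an $\epsilon$-FOSP with probability $2/3$ on every instance satisfying Assumption 1 needs, in the worst case,*
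$$c\,\min\{Q_1,Q_2\}/L^3$$
*value queries. If a query also returns $\nabla f_i(x)$, it needs $c\min\{Q_1,Q_2\}/(dL^3)$ queries.*

Under this condition, the complexity of finding an $(\epsilon,\delta)$-SOSP is therefore $\tilde\Theta(\min\{Q_1,Q_2\})$ for every $\delta\ge\sqrt{\rho\epsilon}$.

**Remark 1.** At high accuracy, the coefficient of $\epsilon^{-3/2}$ is $n^{5/6}d^{4/3}$ for $n\le d^2$ and $n^{3/4}d^{3/2}$ for $n\ge d^2$. No algorithm attains the two smaller exponents, $n^{3/4}d^{4/3}$, together.

**Remark 2.** The hard instance forces the algorithm to solve a sequence of linear systems. Their common matrix is the average of $n$ noisy matrices, and is replaced before the algorithm can learn it. A binary tree orders the systems while using only polylogarithmically many extra coordinates.

Wishart hard instances were used in [18], and hiding stages behind random directions follows [10]. Our analysis of the linear systems builds on Dorn et al. [16], who combined the comparison in Lemma 5, on affine slices, with a trace identity. We extend their argument to noisy components, many right-hand sides and revealed solutions.

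## 5 Conclusion

We determined the query complexity of NCF and of finding approximate local minima of finite sums, up to logarithmic factors. For local minima, the results leave open the range $\delta\ll\sqrt{\rho\epsilon}$ and the effect of an additional variance bound. Option II stores $n$ matrices, and we do not know whether its rates can be attained with much less memory.

# Appendix

## A Auxiliary Lemmas

**Lemma 3** ([4, 5]). *Let $B=\frac1m\sum_iB_i$, where the $B_i$ are symmetric with $\|B_i\|\le b$, and let $0<\alpha\le b$. With $\tilde O(m+m^{3/4}\sqrt{b/\alpha})$ exact products $B_iv$, one can do either of the following with probability $1-p$.*

*(a) Find a unit $v$ with $v^\top Bv\le\lambda_{\min}(B)+\alpha$.*

*(b) If $B\succeq\alpha I$, find $y$ with $\|By-g\|\le\nu\|g\|$, for given $g$ and $\nu$.*

*The dependence on $1/p$ and $1/\nu$ is polylogarithmic.*

**Lemma 4.** *Let $E_i$ be symmetric and let $\xi_i$ be independent standard Gaussians. An algorithm making $T$ exact products with the matrices $E_i+\varsigma\xi_i$ can be simulated, within total variation $T\nu/\varsigma$, from $T$ estimates of products $E_iv$, where $\|v\|=1$ and each error is at most $\nu$.*

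*Proof.* We may assume each query $v$ is a unit vector orthogonal to all earlier queries to the same matrix. Let $P$ project onto the orthogonal complement of those earlier queries. By symmetry, only $P(E_i+\varsigma\xi_i)v$ is new. Given the past, it is Gaussian with mean $PE_iv$ and covariance $\frac{\varsigma^2}2(P+vv^\top)$. Sampling it with the estimated mean changes its law by at most $\nu/\varsigma$. Sum over the queries. ∎

We use two known inequalities. For a density proportional to $e^{-V}$ on a convex domain, with $\nabla^2V\succ0$, the Brascamp–Lieb inequality [20] states
$$\operatorname{Var}F\le\mathbb E\langle\nabla F,(\nabla^2V)^{-1}\nabla F\rangle.\tag{3}$$
If $\operatorname{Var}\phi(F)\le k^{-1}\mathbb E\phi'(F)^2$ for all smooth $\phi$, then by [21],
$$\mathbb E\exp\big(\pm\sqrt k\,(F-\mathbb EF)\big)\le3.\tag{4}$$

The next comparison appears for Wishart slices in [16, Theorem A.1]. We need an additional Gaussian factor, so we give a proof by the method of [19].

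**Lemma 5.** *Let $W$ be a random $M\times M$ matrix with density proportional to $(\det W)^\zeta e^{-\operatorname{tr}W/2-U(W)}$ on the positive definite part of an affine space of symmetric matrices. Suppose $\zeta\ge2$ and $U$ is a nonnegative convex quadratic. Then*
$$2\zeta\,\mathbb E W^{-1}\preceq(2\zeta+M+1)(\mathbb EW)^{-1}.$$

*Proof.* The claim is trivial if the space is a point. Otherwise write $W=W_0+\sum_at_aB_a$, and write the density as $e^{-V}$. The sublevel sets of $V$ are smooth, compact and convex, and they exhaust the domain. So it suffices to treat the law conditioned on one of them, $\Omega$.

For $\mathbb R^M$-valued functions, set $(p,p')=\mathbb E\,p^\top Wp'$ and $|p|^2=(p,p)$. Fix $g\in\mathbb R^M$ and let $v=W^{-1}g$. Its orthogonal projection onto the constant functions is $\bar v=(\mathbb EW)^{-1}g$. Define
$$\mathcal Lp=\sum_a(\partial_a+W^{-1}B_a-\partial_aV)p_a,\qquad p_a=\partial_ap.$$
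Under Neumann boundary conditions on $p$, we have $(\mathcal Lp,p')=-\sum_a(p_a,p'_a)$. By Lax–Milgram and elliptic regularity, $\mathcal Lp=v-\bar v$ has a Neumann solution that is smooth up to the boundary.

Put $h=W^{-1/2}\sum_aB_ap_a$. Commuting $\partial_b$ with $\mathcal L$ gives
$$|\mathcal Lp|^2=-\sum_b(\mathcal Lp_b,p_b)+\mathbb E\|h\|^2+\mathbb E\sum_{a,b}(\partial_{ab}V)\,p_a^\top Wp_b.$$
Integrate the first term by parts and differentiate the Neumann condition tangentially. That term becomes $\sum_{a,b}|\partial_{ab}p|^2$ plus the weighted boundary integral of $\sum_{a,b}\mathrm{II}_{ab}\,p_a^\top Wp_b$. Here $\mathrm{II}\succeq0$ is the second fundamental form of $\partial\Omega$, so the term is nonnegative.

Since $U$ is convex, the last term is at least $\zeta\,\mathbb E\|T\|_F^2$, where
$$T=\sum_a(W^{-1/2}B_aW^{-1/2})\otimes(W^{1/2}p_a).$$
This tensor is symmetric in its first two indices, and $h_i=\sum_jT_{ijj}$. Hence
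$$\|h\|^2=\sum_{i,j,l}T_{ijl}\,\tfrac12(h_i\delta_{jl}+h_j\delta_{il})\le\|T\|_F\|h\|\sqrt{(M+1)/2}.$$
It follows that $|v-\bar v|^2\ge(1+\frac{2\zeta}{M+1})\mathbb E\|h\|^2$.

On the other hand, $\partial_av=-W^{-1}B_av$, so
$$|v-\bar v|^2=(\mathcal Lp,v)=\mathbb E\,h^\top W^{1/2}v\le|v|\,(\mathbb E\|h\|^2)^{1/2}.$$
Together these give $|v|^2-|\bar v|^2\le\frac{M+1}{2\zeta+M+1}|v|^2$. This is the claim, because $|v|^2=g^\top\mathbb EW^{-1}g$ and $|\bar v|^2=g^\top(\mathbb EW)^{-1}g$. ∎

## B Proof of the Upper Bounds

**Proof of Lemma 2.** By the matrix Hoeffding inequality, and for small enough $\varsigma$, two things hold with probability $1-p/2$. First, $\|\hat H-\nabla^2f(x)\|\le\theta$. Second, every summand in Line 1 has norm at most $\beta$. Lemmas 1 and 4 let us treat products with these summands as exact, at $O(d)$ values each.

A vector $u$ produced in Line 2 or Line 4 satisfies $u^\top\hat Hu\le-\frac14\|u\|^2$. So in Line 6,
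$$\langle g,h\rangle+\tfrac12h^\top\hat Hh\le-\tfrac1{128}.\tag{5}$$

If Line 3 is reached, then $\|DAD\|\le2\beta$. The components of $B_{1/4}$ and $B_{3/4}$ thus have norm at most $4\beta$. Also $\hat H\succeq A_+-3\beta I$, so $D^{-2}\preceq4I+\hat H/\beta$.

If Line 5 is reached, then $B_{1/4}\succeq-\frac1{16}I$. Therefore
$$\hat H+\tfrac14I\succeq-\tfrac1{16}(4I+\hat H/\beta),$$
which gives $\hat H\succeq-\frac12I$. Checking each eigenvalue of $\hat H$ now gives
$$\hat H+\tfrac34I\succeq\tfrac1{16}(4I+\hat H/\beta)\succeq\tfrac1{16}D^{-2}.$$
So $B_{3/4}\succeq\frac1{16}I$. We solve $B_{3/4}y=-Dg$ approximately and put $h=Dy$. By Lemma 3, Lines 4 and 5 use
$$\tilde O\big(|\mathcal S|+|\mathcal S|^{3/4}\sqrt\beta\big)=\tilde O\big(\min\{\beta^2,n^{3/4}\sqrt\beta\}\big)$$
products. The dependence on $\|A\|$ and $\|g\|$ is logarithmic.

In Line 5, put $g'=-(\hat H+\frac34I)h$, so that $\|g'-\nabla f(x)\|\le2\theta$. If $\|h\|\le\frac14$, then
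$$\|\nabla f(x+h)\|\le\tfrac3{16}+3\theta+\tfrac1{32}<1,\qquad\nabla^2f(x+h)\succeq-(\tfrac34+\theta)I.$$
Otherwise let $t=1/(4\|h\|)<1$. Since $\hat H+\frac34I\succeq0$,
$$\langle g',th\rangle+\tfrac{t^2}2h^\top\hat Hh\le-\tfrac38\|th\|^2.$$
So (5) holds for the returned step, with $g'$ in place of $g$. By Taylor's theorem, every move changes $f$ by at most $-\frac1{128}+\frac\theta2+\frac\theta{32}+\frac1{384}<-\frac1{250}$. ∎

**Proof of Theorem 1, upper bound.** Form $\hat H$ as in Line 1, with $A_i=0$ and $\min\{n,\tilde O(\ell^2/\delta^2)\}$ components, so that its error is at most $\delta/8$. Apply Lemmas 3(a) and 4 with $\alpha=\delta/8$. Return $v$ if $v^\top\hat Hv\le-5\delta/8$. Otherwise $\nabla^2f(x)\succeq-\delta I$. This gives the first two terms. Estimating all the Hessians gives the third. ∎

**Proof of Theorem 2.** Steps have length at most $\frac14$. Hence in both options, (2) holds along $[x_{t-1},x_t]$ for the current $A_i$.

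Up to arbitrarily small finite-difference errors, $g_t-\nabla f(x_t)$ is a sum of at most $q|\mathcal B|$ martingale differences. Each has norm at most $\beta/|\mathcal B|$. The vector Azuma inequality gives $\|g_t-\nabla f(x_t)\|\le\theta$ for all $t$, with probability $1-p/2$.

Apply Lemma 2 with failure probability $cp/K$. There can be at most $250K$ moves, so the algorithm stops at an SOSP. Throughout, $\|A\|\le\kappa+1$ and $\|g_t\|\le\sqrt{2\kappa K}+1$.

The first full gradient costs $O(nd)$ values. Later gradient estimates cost $\tilde O(d\min\{n,\sqrt n\beta\})$ per iteration on average, because the recursion is used only when $\beta<\sqrt n$. Including Algorithm 1, the total is
$$\tilde O\big(nd+dK\min\{\sqrt n\beta,\ n^{3/4}\sqrt\beta\}\big).$$
For Option I, this is $\tilde O(nd+Q_1)$. Option II spends a further $O(nd^2(1+K/\beta))$ values on Hessians. Its $\beta$ equals $n^{1/4}d^{1/2}$ when $n\ge d^2$, and $n^{1/6}d^{2/3}$ otherwise. Substitution gives $\tilde O(Q_2)$. ∎

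## C Proof of the Lower Bound for Negative Curvature Finding

### C.1 A Hard Family of Matrices

Let $\eta\le1/16$ be a small universal constant, fixed in Lemma 8. Take integers $k\ge2$ and $M$ with $\gamma:=k/M\le\eta^2$.

Let $W$ be an $M\times M$ standard Wishart matrix with $N=M+2k+1$ degrees of freedom. Its density is proportional to $(\det W)^ke^{-\operatorname{tr}W/2}$, and
$$\mathbb EW=NI,\qquad\mathbb EW^{-1}=I/(2k),\qquad\mathbb E\|W-NI\|_F^2=NM(M+1).$$
Let $\xi_1,\dots,\xi_n$ be independent standard Gaussians with average $\bar\xi$. Set $\sigma^2=nM/\eta$ and $\Gamma=\operatorname{diag}(I_k,\sqrt\gamma I_{M-k})$, and define
$$W_i=W+\sigma(\xi_i-\bar\xi),\qquad H_i=\frac{\Gamma^{-1}W_i\Gamma^{-1}}{2k},\qquad H=\frac1n\sum_iH_i.$$
Then $H^{-1}=2k\Gamma W^{-1}\Gamma$. The *targets* are $u_j=H^{-1}e_j$ for $j\in[k]$. A *measurement* is a linear functional of one $H_i$. Let $\Pi$ project onto the last $M-k$ coordinates.

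**Lemma 6.** *There is a constant $C_0\ge1$, independent of $\eta$, such that $\mathbb E\|H^{-1}\|\le C_0$. With probability at least $1-Cne^{-ck}$,*
$$C_0^{-1}I\preceq H\preceq C_0\gamma^{-2}I,\qquad\max_i\|H_i\|\le C\sqrt{n/\eta}\,\gamma^{-2}.\tag{6}$$
*For each $j\in[k]$, we have $e_j^\top u_j\sim2k/\chi^2_{2k+2}$ and $\Pr(\|\Pi u_j\|<0.3)\le Ce^{-ck}$.*

*Proof.* Split $W$ after coordinate $k$. Put $\Xi=W_{22}^{-1}W_{21}$ and $\Sigma=W_{11}-W_{12}\Xi$. We use the following standard facts [22, Section 3.2].

- $\Sigma$ is Wishart with $3k+1$ degrees of freedom, independent of $(\Xi,W_{22})$.
- Given $W_{22}$, the columns of $\Xi$ are independent $\mathcal N(0,W_{22}^{-1})$.
- If $V$ is $a\times a$ Wishart with $a+r$ degrees of freedom and $\|v\|=1$, then $v^\top V^{-1}v\sim1/\chi^2_{r+1}$.

For such $V$, with $r\ge4$ and $t\ge1$, [23, Proposition 10.4] gives
$$\Pr\big(\|V^{-1}\|\ge e^2(a+r)t^2/(r+1)^2\big)\le t^{-r}.$$
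Apply this to $\Sigma$ and $W$, and use $\|H^{-1}\|\le2k(\|\Sigma^{-1}\|+\gamma\|W^{-1}\|)$. This proves the claims about $\|H^{-1}\|$. The rest of (6) follows from the Gaussian norm bounds $\|W\|\le CM$ and $\|\xi_i\|\le C\sqrt M$.

The third fact gives the law of $e_j^\top u_j$. Finally, $\Pi u_j=-2k\sqrt\gamma\,\Xi\Sigma^{-1}e_j$, so
$$\|\Pi u_j\|^2\sim4k^2\gamma\,\|\Sigma^{-1}e_j\|^2\,\chi^2_{M-k}/\chi^2_{3k+2}.$$
Here $\|\Sigma^{-1}e_j\|\ge1/\Sigma_{jj}$, and $\Sigma_{jj}\sim\chi^2_{3k+1}$. Since $\frac4{27}(1-\gamma)>0.3^2$, chi-square concentration finishes the proof. ∎

### C.2 Information Gained from Measurements

Fix $T\subset[k]$ with $|T|\le\eta k$. Consider an algorithm that receives $(u_j)_{j\in T}$ for free and then makes $m\le\eta nM^2$ adaptive measurements. Let $\mathcal F$ consist of its random seed and everything it sees. Put $\zeta=k+|T|$ and
$$X=2\zeta\,\mathbb E[W^{-1}\mid\mathcal F].$$

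**Lemma 7.** $\mathbb E\operatorname{tr}(X-2I)_+\le30\eta M$.

*Proof.* **The conditional law.** Split $W$ according to $T$ and its complement, and define $(\Sigma,\Xi)$ for this split. Knowing the free targets is equivalent to knowing $(\Sigma,\Xi)$. We have
$$W=\begin{pmatrix}\Sigma+\Xi^\top W_{22}\Xi&\Xi^\top W_{22}\\ W_{22}\Xi&W_{22}\end{pmatrix}.$$
This change of variables has Jacobian $(\det W_{22})^{|T|}$, and $\det W=\det\Sigma\det W_{22}$. Given the free targets, $W$ therefore has density proportional to $(\det W)^\zeta e^{-\operatorname{tr}W/2}$ on an affine space of codimension at most $|T|M$.

Given the past, the next measurement is a fixed linear functional. By induction, conditioning on $\mathcal F$ restricts the joint density of $(W_i)$ to the constraints $P_iW_i=y_i$. Here $P_i$ projects onto the span of the functionals applied to $W_i$.

Integrating out the Gaussian variables gives a law for $W$ of the form in Lemma 5, on an affine space $\mathcal A$, with
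$$U(W)=\frac1{2\sigma^2}\min\Big\{\sum_i\|W_i-W\|_F^2:\ P_iW_i=y_i,\ \frac1n\sum_iW_i=W\Big\}.$$
Let $\Lambda$ be the Hessian of $U$ on $\mathcal A$, and define
$$\Phi=\operatorname{codim}\mathcal A+\operatorname{tr}\big(\Lambda\operatorname{Cov}(W\mid\mathcal F)\big).$$

**Bounding $\Phi$.** The operator $\bar P=\frac1n\sum_iP_i$ has trace at most $m/n$. Its eigenvectors with eigenvalue at most $\frac12$ thus span a space $\mathcal E$ of codimension at most $2m/n$. For $B\in\mathcal E$, put $B_i=(I-P_i)(I-\bar P)^{-1}B$. Then
$$P_iB_i=0,\qquad\frac1n\sum_iB_i=B,\qquad\sum_i\|B_i-B\|_F^2\le n\|B\|_F^2.$$
So the directions of $\mathcal A$ contain a subspace, of codimension at most $2m/n+|T|M$ among all symmetric matrices, on which the quadratic form of $\Lambda$ is at most $n/\sigma^2$.

Expand the trace in an eigenbasis of $\Lambda$. By (3), each term is at most $1$. The terms with eigenvalue at most $n/\sigma^2$ sum to at most $(n/\sigma^2)\operatorname{tr}\operatorname{Cov}(W\mid\mathcal F)$. By the min–max principle, the number of other terms plus $\operatorname{codim}\mathcal A$ is at most $2m/n+|T|M$. Hence
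$$\mathbb E\Phi\le\frac{2m}n+|T|M+\frac n{\sigma^2}NM(M+1)\le7\eta M^2.$$

**The trace identity.** Let $N'=2\zeta+M+1$ and $Y=\mathbb E[W\mid\mathcal F]/N'$. The conditional density $e^{-V}$ vanishes on the boundary of the cone and decays exponentially. Integration by parts gives
$$\mathbb E[\langle\nabla V,W-N'Y\rangle\mid\mathcal F]=\dim\mathcal A.$$
Substituting $V=-\zeta\log\det W+\operatorname{tr}W/2+U$ turns this into $\operatorname{tr}(XY)=M-2\Phi/N'$. Also $\mathbb E\operatorname{tr}X\le(1+\eta)M$ and $\mathbb E\operatorname{tr}Y\le M$. Therefore
$$\mathbb E\operatorname{tr}(X+Y-2XY)\le\eta M+4\,\mathbb E\Phi/M\le30\eta M.$$

Lemma 5 gives $0\preceq Y\preceq X^{-1}$. In an eigenbasis of $X$, the last trace is a sum of terms $x+y(1-2x)$ with $0\le y\le1/x$. Such a term is nonnegative if $x\le\frac12$, and at least $x+1/x-2$ otherwise. In both cases it is at least $(x-2)_+$. ∎

**Lemma 8.** *Let $\eta$ be small enough and $k\ge C\log^2(2nM)$. Suppose the algorithm above outputs a list of at most $nM^2$ points. For an independent uniform $j\in[k]$, the list contains a point within distance $0.1$ of $u_j$ with probability at most $0.1$.*

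*Proof.* Let $Z=\mathbb E[H^{-1}\mid\mathcal F]=(k/\zeta)\Gamma X\Gamma$ and $X'=(X-2I)_+$. With $E=(e_1,\dots,e_k)$,
$$\|X'E\|_F^2\le\|E^\top X'E\|\operatorname{tr}X'\le2\|Z\|\operatorname{tr}X'.$$
Since $\|X-X'\|\le2$, we obtain
$$\frac1k\sum_{j\le k}\|\Pi Ze_j\|^2\le\frac\gamma k\|XE\|_F^2\le8\gamma+\frac{4\|Z\|\operatorname{tr}X'}M.$$
By Lemmas 6 and 7 and Markov's inequality, we can fix $\eta$ so that, with probability at least $0.97$ over $(\mathcal F,j)$,
$$\|Z\|\le100C_0,\qquad\|\Pi Ze_j\|\le0.05.\tag{7}$$

Condition on such a pair. Suppose a listed point $w$ is within $0.1$ of $u_j$, and $\|\Pi u_j\|\ge0.3$. Then $v=\Pi w/\|\Pi w\|$ satisfies $v^\top H^{-1}e_j\ge0.1$. By (7), the conditional mean of this quantity is at most $0.05$. By polarization, one of the two numbers $(v\pm e_j)^\top H^{-1}(v\pm e_j)$ differs from its conditional mean by at least $0.1$. Both means are at most $200C_0$.

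For a fixed $g\ne0$, the function $F=\log(g^\top W^{-1}g)$ satisfies $\|W^{1/2}\nabla F\,W^{1/2}\|_F=1$. The Hessian of $V$ dominates the form $B\mapsto k\|W^{-1/2}BW^{-1/2}\|_F^2$. So (3) and (4) apply to $F$ under the conditional law. They show that $e^F$ differs from its mean by a fixed fraction of that mean with probability at most $Ce^{-c\sqrt k}$.

A union bound over the list gives total probability at most $0.03+Ce^{-ck}+CnM^2e^{-c\sqrt k}\le0.1$. ∎

From now on, constants may depend on $\eta$.

### C.3 Proof of Theorem 1, Lower Bound

Let $M=d-1$ and $\alpha=1/(300C_0)$. For $j\in[k]$, define
$$f_i(w,t)=\tfrac12w^\top H_iw-tw_j+\tfrac12(1-2\alpha)t^2.$$
Their average is
$$\tfrac12(w-tu_j)^\top H(w-tu_j)-\tfrac12(e_j^\top u_j-1+2\alpha)t^2.$$
For $k$ as in Lemma 8, both (6) and $|e_j^\top u_j-1|\le\alpha$ hold with probability at least $0.99$. On this event, the Hessian has an eigenvalue at most $-\alpha/(1+C_0^2)$. Moreover, every direction of negative curvature has $t\ne0$ and $\|w/t-u_j\|^2\le3\alpha C_0=0.01$.

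By scaling, take $\delta=\alpha/(4+4C_0^2)$. Each value query costs one measurement. Run a $Q$-query NCF algorithm once for each $j$, and list the points $w/t$. Lemma 8, with $T=\emptyset$, forces $kQ>\eta nM^2$.

By (6), the instance is admissible if $C\sqrt n\gamma^{-2}\le\ell/\delta$. When $\ell/\delta\ge C'\sqrt n$ for a large constant $C'$, choose
$$k\asymp\max\{\log^2(2nd),\ dn^{1/4}\sqrt{\delta/\ell}\}.$$
This gives $Q=\tilde\Omega(\min\{nd^2,dn^{3/4}\sqrt{\ell/\delta}\})$.

Otherwise use the instance with $n'\asymp\ell^2/\delta^2$ components, where $n'\le n$. Repeat each component $\lfloor n/n'\rfloor$ times and pad with zero functions. This multiplies the average by a factor in $[\frac12,1]$, so $Q=\tilde\Omega(d\ell^2/\delta^2)$. ∎

## D Proof of Theorem 3

### D.1 The Hard Function

**Parameters.** Let $S=2^J\ge2$, $M=\lfloor d/2\rfloor$ and $b=\lfloor d/(2J)\rfloor$. The variables are $w\in\mathbb R^M$ and $z_1,\dots,z_J\in\mathbb R^b$. Other coordinates are unused, and $x_0=0$. Let $\tau$ be the largest power of two with $\tau\le\eta k$. Assume
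$$\gamma\le\eta^2,\qquad k\ge C\log^2(ndS),\qquad b\ge C\log(ndS),\tag{8}$$
and that either $S\le\tau$ or $\gamma^3M\ge\eta^7$.

**The tree.** Take a complete binary tree with leaves $1,\dots,S$. For $s<S$, *node $s$* is the lowest common ancestor of leaves $s$ and $s+1$. Its height is $h(s)\in[J]$. Give it an independent uniform unit vector $v_s\in\mathbb R^b$, and put
$$\omega(z)=\sqrt{1+\|z\|^2},\qquad y_s=\langle v_s,z_{h(s)}\rangle-\tfrac12\omega(z_{h(s)}).$$

Divide the leaves into consecutive *epochs* of length $\min\{\tau,S\}$. Each epoch gets an independent copy of the matrices of Section C.1. Leaf $s$ gets an independent uniform index $j_s\in[k]$. Its target is $u^s=H^{-1}e_{j_s}$, using the matrix of its epoch.

**Scalar functions.** Fix smooth, bounded, nondecreasing functions as follows, with their first three derivatives bounded by universal constants.

- $\pi$ is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.
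- $r_h$ is $0$ on $(-\infty,0]$, has slope $4$ on $[1,2^{h+1}]$, and is at most $12\cdot2^h$.
- $G$ is nonnegative and has slope $4$ on $[-3,1]$.
- $\vartheta$ is $1$-Lipschitz and equals the identity on $[-C_1,C_1]$.

The constant $C_1$, and then $C_2$ below, are chosen in the proof of Lemma 10.

**The components.** Let $\lambda=C_0\gamma^{-2}$. Put $\chi(w)=1-\pi(\|w\|^2/\tau^2)$ if $S>\tau$, and $\chi\equiv1$ otherwise. At leaf $s$, using the matrices of its epoch, define
$$q_{s,i}(w)=\tfrac\lambda2\|w\|^2-\tfrac12\chi(w)\,w^\top(\lambda I-H_i)w,\qquad g_s(w)=1-\pi(400\|w-u^s\|^2).$$
Attach to leaf $s$ the function
$$q_{s,i}(w)-\vartheta(w_{j_s})-g_s(w)G(y_s),$$
omitting the last term when $s=S$.

If node $s$ has height $h$ and its children carry $U_{\rm left}$ and $U_{\rm right}$, attach to it
$$U=(1-\pi_s)U_{\rm left}+\pi_s\,(U_{\rm right}-C_2h2^h)-r_h(y_s),\qquad\pi_s=\pi(y_s/2^h).\tag{9}$$
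Finally, set $F_i=\sum_h\omega(z_h)+U_{\rm root}$ and $F=\frac1n\sum_iF_i$.

Informally, moving $w$ to $u^s$ reveals $v_s$. Following $v_s$ then turns node $s$ to the right and gives access to leaf $s+1$.

### D.2 Smoothness and Stationary Points

In this subsection, assume that (6) holds in every epoch.

**Lemma 9.** *We have $F(0)-\inf F\le CJS$ and*
$$\|\nabla^2F_i\|\le C(J^2+\sqrt n\gamma^{-2}),\qquad\|\nabla^3F_i\|\le C\big(J^2+\mathbf 1_{S>\tau}\sqrt n\gamma^{-2}/\tau\big).$$

*Proof.* At each vertex, write $U=\bar q+P$, where $\bar q$ is the convex combination of the $q_{s,i}$ produced by (9). At height $h$, all values of $P$ lie in a common interval of length
$$\mathcal D_h=\mathcal D_0+\sum_{l=1}^h(C_2l+12)2^l=O((h+1)2^h),\tag{10}$$
where $\mathcal D_0$ is a constant independent of $C_2$. Both $\omega$ and the average over $i$ of $\bar q$ are minimized at the origin. This proves the first claim.

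For $1\le l\le3$ we have $\|\nabla^l\omega\|\le C\omega^{1-l}$. The derivatives of $\pi_s$ vanish unless $\omega(z_h)\ge2^h$. Hence $\|\nabla^l\pi_s\|\le C2^{-hl}$.

Let $N_h$ be the supremum of the derivatives of orders one to three of $P$ at height $h$. The product rule gives $N_h\le(1+C2^{-h})N_{h-1}+Ch$. So $N_J\le CJ^2$.

If $S\le\tau$, then $\bar q=\frac12w^\top H_iw$, and we are done. Otherwise consider
$$\max_{0\le l\le3}\ \sup\ \tau^l\,\big\|\nabla^l(\bar q-\tfrac\lambda2\|w\|^2)\big\|.$$
Within one epoch, this is at most $C\sqrt n\gamma^{-2}\tau^2$. Each level with $2^h>\tau$ multiplies it by at most $1+C\tau2^{-h}$. The product of these factors is bounded. ∎

**Lemma 10.** *Let $c_0=1/(20C_0)$. If $\|\nabla F(x)\|\le c_0$, then $y_{S-1}(x)>0$.*

*Proof.* All functions in this proof are averaged over $i$.

**Step 1: $w$ is bounded.** Since $H\preceq\lambda I$ and $\chi$ is radially nonincreasing,
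$$\langle\nabla q_s(w),w\rangle\ge w^\top Hw\ge\|w\|^2/C_0.$$
The other leaf terms have $w$-gradients bounded independently of $C_1$ and $C_2$. Also, $\nabla_wF$ is a convex combination of the leaf gradients. We can therefore fix $C_1$ so that $\|w\|<C_1$ at $x$. Since $\tau\ge C_1$ by (8), we have $\chi=1$ and $\vartheta(w_j)=w_j$ near $x$.

**Step 2: right children have lower values.** At a node of height $h$, the $\bar q$ parts of the two children agree if $2^h\le\tau$. Otherwise $S>\tau$, and they differ at $x$ by at most $\lambda C_1^2/2$. This is $O(\tau)=O(2^h)$, because $\gamma^{-2}\le\eta^{-7}k$. By (10),
$$C_2h2^h-\mathcal D_{h-1}\ge(C_2-12-\mathcal D_0)2^h.$$
So for a large enough $C_2$, every node satisfies $U_{\rm right}-C_2h2^h\le U_{\rm left}$ at $x$.

**Step 3: one leaf has all the weight.** Descend from the root. Suppose node $s$, of height $h$, has weight one near $x$. Then $F$ depends on $z_h$ only through $\omega(z_h)$ and $y_s$. The variable $y_s$ appears only in (9) at node $s$ and in the term $-g_sG(y_s)$ of leaf $s$.

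If $y_s\in[1,2^{h+1}]$, Step 2 gives $\partial U/\partial y_s\le-r_h'(y_s)=-4$. Along $v_s$, the derivative of $y_s$ is at least $\frac12$ and that of $\omega$ is at most $1$. So $\partial_{v_s}F\le-1$, a contradiction.

Hence either $y_s<1$ and the left child has weight one near $x$, or $y_s>2^{h+1}$ and the right child does. The descent ends at some leaf $s$.

**Step 4: this leaf is the last one.** Suppose $s<S$. The function $g_s$ is radially nonincreasing about $u^s$, and $G\ge0$. Thus
$$\langle\nabla_wF,w-u^s\rangle\ge(w-u^s)^\top H(w-u^s)\ge\|w-u^s\|^2/C_0.$$
So $\|w-u^s\|\le\frac1{20}$ and $g_s(w)=1$.

Leaf $s$ is in the left subtree of node $s$, so $y_s<1$. With $h=h(s)$ and $t=G'(y_s)+r_h'(y_s)\ge0$,
$$\nabla_{z_h}F=(1+t/2)\nabla\omega(z_h)-tv_s.$$
If $y_s\ge-3$, then $t\ge4$, and this vector has norm at least $1$.

If $y_s<-3$, then $\omega\ge2$, so $\|\nabla\omega\|^2\ge\frac34$. Also $\langle v_s,\nabla\omega\rangle\le\frac12$. Hence $\nabla\omega$ is at distance at least $1/\sqrt2$ from the ray $\mathbb R_+v_s$, and $\|\nabla_{z_h}F\|\ge1/\sqrt2$.

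Both cases are impossible, so $s=S$. This leaf is the right child of node $S-1$, which gives $y_{S-1}>0$. ∎

### D.3 Query Lower Bound

**Lemma 11.** *An algorithm making at most $cSnd/\gamma$ value queries, or at most $cSn/\gamma$ gradient queries, outputs a point with $y_{S-1}>0$ with probability at most $1/4$.*

*Proof.* Let $m_0=\lfloor\eta nM^2/(2k)\rfloor$ for values, and $m_0=\lfloor\eta nM/(2k)\rfloor$ for gradients. In both cases $m_0\ge8$. Treat the output as one more query, followed by dummy queries.

Define $F_i^{(s)}$ by replacing $\pi_t$, $r_{h(t)}(y_t)$ and $G(y_t)$ by zero for all $t\ge s$. The weight of leaf $t+1$ contains the factor $\pi_t$, so all leaves after $s$ disappear. Apart from the terms $q_{t,i}$ with $t\le s$, this function depends only on $j_1,\dots,j_s$ and on $v_t,u^t$ for $t<s$.

Run the algorithm in stages $s=1,\dots,S-1$, answering from $F_i^{(s)}$ during stage $s$. A stage ends after $m_0$ answers. It ends *early* if a query satisfies $\|w-u^s\|\le0.1$ before then. In that case the query is passed, unanswered, to the next stage.

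**This run agrees with the true run.** Through stage $s$, it is independent of all $v_t$ with $t\ge s$. By the spherical cap bound, each query answered in stage $s$ has $y_t\ge0$ with probability at most $e^{-b/8}$, for each such $t$. By (8), with probability at least $0.99$ this never happens. An answered query also has $\|w-u^s\|>0.1$, so $g_s$ vanishes near it. Therefore $F_i=F_i^{(s)}$ near every answered query.

**Each stage ends early with probability at most $0.1$.** Fix $s$. Condition on the seed, all $v_t$, the matrices of earlier epochs, and $j_1,\dots,j_{s-1}$. Let $T$ be the set of indices used by earlier leaves of the current epoch. Then $|T|\le\tau\le\eta k$.

Given $(u_j)_{j\in T}$, we can simulate the earlier stages of this epoch. A value query takes one measurement, $w^\top H_iw$. A gradient query takes $M$ measurements, the entries of $H_iw$.

Next, for each $j\in[k]$, start from the resulting state and simulate $m_0$ queries of stage $s$ with $j_s=j$, ignoring the early stopping rule. List the $w$-parts of all these queries. The whole procedure simulates at most $(\tau+k)m_0\le2km_0$ queries of this epoch, so it uses at most $\eta nM^2$ measurements.

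The procedure is independent of the actual $j_s$. If stage $s$ ends early, the list contains a point within $0.1$ of $u_{j_s}$. Lemma 8 gives the claimed probability.

By Markov's inequality, with probability at least $0.8$, at most half of the stages end early. The stages then contain at least $(S-1)m_0/2$ answered queries. For small $c$, these include the output, which therefore has $y_{S-1}<0$ on the event above. ∎

### D.4 Choice of Parameters

Work in normalized units and set $f_i(x)=(R/c_0)F_i(x/R)$. Define
$$a_1=\frac\kappa{\sqrt n},\quad a_2=\frac d{\sqrt n},\quad\psi=\min\{a_1,a_1^{1/2}\},\quad\varphi=\min\{a_2^{1/2},a_2^{1/3}\}.$$
Then $Q_1=ndK\psi$ and $Q_2=nd(d+K\varphi)$. The hypothesis of the theorem says that $d$, $K$ and $Ka_1$ all exceed a large multiple of $L^3$.

By Lemma 6 and (8), the event (6) holds in all epochs with probability at least $0.99$. On that event, Lemma 9 shows that Assumption 1 holds provided
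$$R\ge CL^2\max\Big\{1,\frac1{\gamma^2a_1}\Big\},\qquad CLSR\le K,\qquad R^2\ge\frac C{\gamma^3a_2}\ \text{ if }S>\tau.\tag{11}$$
Lemmas 10 and 11 then give a lower bound of $c\,nd\,S/\gamma$ values, or $c\,n\,S/\gamma$ gradients. It remains to achieve
$$S/\gamma\ge c\min\{K\psi,\ d+K\varphi\}/L^3.\tag{12}$$
Since $S\le K$, the condition on $b$ in (8) follows from $d\ge CL^3$.

**Case 1: $K\min\{\psi,\varphi\}\le d$.** We use one epoch. Choose
$$k=\max\Big\{\lceil CL^2\rceil,\ \Big\lfloor\frac{\eta^2M}{\max\{1,\sqrt{a_1}\}}\Big\rfloor\Big\},\qquad R=C'L^2\max\{1,1/a_1\},$$
with $C'$ a large constant. Let $S$ be the largest power of two with $S\le\tau$ and $CLSR\le K$. The hypothesis gives $S\ge2$, and (8) and (11) hold. Moreover,
$$\frac S\gamma\ge c\min\Big\{d,\ \frac{K\min\{1,a_1\}}{L^3}\cdot\frac Mk\Big\}\ge\frac{c\min\{d,K\psi\}}{L^3}.$$
In this case $\min\{K\psi,d+K\varphi\}\le2\min\{K\psi,d\}$, so (12) follows.

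**Case 2: $K\min\{\psi,\varphi\}>d$.** Choose
$$k=\Big\lfloor\frac{\eta^2M}{\max\{1,\min\{a_1^{1/2},a_2^{1/3}\}\}}\Big\rfloor,\qquad R=C'L^2\max\{1,\ a_1^{-1},\ a_2^{-1/2}\}.$$
Let $S$ be the largest power of two with $CLSR\le K$. Since $a_2\le d$, we have $\gamma^3M\ge\eta^7$ and $k\ge cd^{2/3}\ge CL^2$. Since $K\sqrt{a_2}\ge K\varphi>d$, we have $S\ge2$. Thus (8) and (11) hold.

If $\min\{a_1,a_2\}\ge1$, then $R\asymp L^2$ and $1/\gamma\asymp\min\{\psi,\varphi\}$. Otherwise $\gamma\asymp1$ and $L^2/R\asymp\min\{\psi,\varphi\}$. Either way,
$$S/\gamma\ge cK\min\{\psi,\varphi\}/L^3.$$
As $d<K\varphi$, this gives (12) and completes the proof. ∎
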